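# The Worst-Case Radius of Local Critics and Actors for Undiscounted Nonlinear Control on Doubling Graphs Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

***Abstract*—Error bounds of adaptive dynamic programming for undiscounted problems rest on the condition $V^*(f(x,u))\le\lambda U(x,u)$ and presuppose a critic and an actor with small relative errors. In this paper, we determine how far such approximators must see when the plant is a network. The subsystems have continuous nearest-neighbor dynamics and quadratic utilities, and the graph has a bounded doubling constant, as chains and lattices do. Let $\gamma\in[2,1+\lambda]$ bound the overshoot under centralized control. We prove that a sum of local critics and a static, possibly discontinuous, local feedback attain relative error $\epsilon\le1$ with radius $\lambda^{O(\log\gamma)}/\epsilon$. The bound involves neither the number of subsystems nor a Lipschitz constant, and it requires no convexity or weak coupling. For all sufficiently large $\gamma$, we construct rings on which radius $\lambda^{\Omega(\log\gamma)}/\epsilon$ is necessary. On other rings, radius $\lambda^{\Omega(\log\gamma)}$ is necessary merely for stability that is uniform in the number of subsystems. With no separate bound on the overshoot, the worst-case dependence on $\lambda$ is therefore $\lambda^{\Theta(\log\lambda)}$, which is far below exponential and above every polynomial.**

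***Index Terms*—Adaptive dynamic programming (ADP), curse of dimensionality, distributed control, nonlinear networks, optimal control, relative error.**

## I. Introduction

Adaptive dynamic programming (ADP) approximates the value function and the control policy in order to escape the curse of dimensionality [1]. Undiscounted problems have no contraction factor to limit the growth of errors. Lincoln and Rantzer [2], [3] replaced it by the condition $V^*(f(x,u))\le\lambda U(x,u)$, and related conditions underlie the analysis of receding horizon control [4]. Liu *et al.* [5] showed that approximate value iteration then stays within a constant factor of $V^*$, provided that each update has a multiplicative error below $1+1/\lambda$. Closed-loop guarantees for inexact or truncated iterations appear in [6] and [7]. These results apply once accurate approximators are available. They do not say what a high-dimensional approximator must look like.

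For a network of subsystems, the natural architecture is local. The critic is a sum of terms that each read a ball of radius $r$, and each actuator reads a ball of the same radius. The radius fixes both the number of inputs of every approximator and the range of communication. Independence of the network size is not enough here, since a huge radius covers any real network. We therefore ask how large $r$ must be as a function of $\lambda$.

Linear-quadratic problems are well understood [8]–[10]. Shin *et al.* [9] obtained a radius that is logarithmic in the inverse accuracy and, on lattices, polynomial in the stabilizability constants. They left the nonlinear case open and noted that perturbation analysis is only local there. Sperl *et al.* [11] constructed separable neural approximations of nonlinear value functions under the assumption that sensitivities decay with distance. Grüne and Sperl [12] proved such decay for perturbations of the zero solution in a class of nonlinear problems. Zhang *et al.* [13] established near-optimality of local policies for discounted Markov decision processes with weak interactions.

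Without such structure, one can cut the graph into cells and plan in each cell separately, as in [14] and [15]. The difficulty is that neighboring plans disagree along the cuts. The condition of [2] offers no way to track a plan after it has been disturbed. A disagreement can thus grow exponentially during the order of $\lambda$ steps that a plan needs, and direct error propagation gives a radius exponential in $\lambda$.

In this paper, we show that the true order is quasi-polynomial. We consider continuous nearest-neighbor dynamics with quadratic utilities on graphs of bounded doubling constant. We allow discontinuous policies, and we let $\gamma\in[2,1+\lambda]$ bound the centralized overshoot.

1. Radius $\lambda^{O(\log\gamma)}/\epsilon$ suffices for a critic and an exponentially stabilizing actor with relative error $\epsilon\le1$ (Theorem 2). For fixed overshoot, this is polynomial in $\lambda$.
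2. For sufficiently large $\gamma$, radius $\lambda^{\Omega(\log\gamma)}/\epsilon$ is necessary for both, even on rings whose Lipschitz constant is polynomial in $\lambda$ (Theorems 3 and 5).
3. For sufficiently large $\gamma$, radius $\lambda^{\Omega(\log\gamma)}$ is necessary for stability that is uniform in the network size (Theorems 4 and 5). The rings used here are Lipschitz with a quasi-polynomial constant.

The upper bound comes from a recursion over time scales that repairs the disagreements at polynomial cost. The lower bounds come from a counting lemma, which shows that logarithmically many nested corrections cannot be avoided. To our knowledge, these two arguments and the resulting order are new.

Several tools are borrowed. Choosing a strip of low energy is De Giorgi's slicing method [16], and correction on a hierarchy of scales is in the spirit of Gács [17]. The random partition is a standard padded decomposition [18], and its local derandomization follows [19]. The parity argument on a ring is classical in distributed computing [20]. Geometric limits on local coordination in a static game were recently studied in [21].

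Section II formulates the problem, and Section III proves the repair theorem. Sections IV and V establish the upper and lower bounds. Section VI describes the implementation, and Section VII concludes the paper.

We write $\log$ for the base-two logarithm and $B_s(S)$ for the set of nodes within graph distance $s$ of $S$. For a vector $x$ with components $x(v)$, we put $|x|_S^2=\sum_{v\in S}|x(v)|^2$, and we omit $S$ when it contains all nodes. The vector $x1_S$ equals $x$ on $S$ and zero elsewhere.

## II. Problem Formulation

Each of the $N$ nodes of a finite graph carries a state $x(v)$ and an input $u(v)$ of arbitrary finite dimensions. The dynamics and the utility are

$$x_{k+1}=f(x_k,u_k),\qquad U(x,u)=|x|^2+|u|^2. \tag{1}$$

Any sum of positive definite quadratic forms in the individual $x(v)$ and $u(v)$ takes this form after a change of coordinates at each node. Let $V^*(x)$ be the infimum of $\sum_{k\ge0}U(x_k,u_k)$ over all input sequences with $x_0=x$. Let $V^\mu$ be the cost of a policy $\mu$. Unlike [5], we work on the whole state space and do not require policies to be continuous.

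*Assumption 1:* The map $f$ is continuous, $f(0,0)=0$, and its component $f_v$ depends only on the states and inputs in $B_1(v)$. For every real $s>0$, each ball of radius $2s$ is covered by $\sigma$ balls of radius $s$.

Chains and rings have $\sigma=3$. For a grid, $\sigma$ depends only on its dimension.

*Assumption 2:* There is $\lambda\ge2$ such that $V^*(f(x,u))\le\lambda U(x,u)$ for all $x$ and $u$.

Put $\Lambda=1+\lambda$. Taking $u=0$ in the Bellman equation gives

$$|x|^2\le V^*(x)\le\Lambda|x|^2. \tag{2}$$

Optimal trajectories exist, because bounded cost confines a trajectory to a product of compact balls and the cost is lower semicontinuous. Along an optimal trajectory, $V^*(x_{k+1})\le(\lambda/\Lambda)V^*(x_k)$. Hence

$$|x_T|^2\le\frac{\Lambda^2}{T}|x_0|^2,\qquad \sum_{k\ge0}(k+1)U(x_k,u_k)=\sum_{k\ge0}V^*(x_k)\le\Lambda V^*(x_0). \tag{3}$$

Applying Assumption 2 to arguments truncated to $B_1(S)$ gives

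$$|f(x,u)|_S^2\le\lambda\big(|x|^2_{B_1(S)}+|u|^2_{B_1(S)}\big). \tag{4}$$

*Assumption 3:* There is $\gamma\in[2,\Lambda]$ such that every $x_0$ admits an input sequence with $U(x_k,u_k)\le\gamma|x_0|^2$ for all $k$.

By (2), this always holds with $\gamma=\Lambda$. It only serves to record a smaller overshoot when one is available.

*Definition 1:* A critic has radius $r$ if it is a sum of terms, each depending only on the states in one ball of radius $r$. An actor $\mu$ has radius $r$ if $\mu(x)(v)$ depends only on the states in $B_r(v)$.

*Definition 2:* Fix $\lambda$, $\gamma$, and $\sigma$, and consider all systems, of all sizes, that satisfy Assumptions 1–3.

- $r_c(\epsilon)$ is the least radius at which each has a critic with $V^*\le\hat V\le(1+\epsilon)V^*$.
- $r_a(\epsilon)$ is the least radius at which each has an actor with $V^\mu\le(1+\epsilon)V^*$.
- $r_s$ is the least radius at which each has an actor with $V^\mu\le KV^*$, for some finite $K$ common to all these systems.

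## III. Repair of Inconsistent Trajectories

Section III-A treats finite horizons, and Section III-B passes to the infinite horizon. The doubling constant is not used in this section.

### A. Finite Horizon

A *path* of length $T$ is an arbitrary sequence $z=(x_0,u_0,\ldots,u_{T-1},x_T)$, and we write $z_k=(x_k,u_k)$. A node $v$ is a *defect* if $x_{k+1}(v)\ne f_v(z_k)$ for some $k$. A *trajectory* is a path without defects. The same terms apply to infinite paths.

For $T=2^j$, we define a weighted energy recursively. If $z'$ and $z''$ are the two halves of $z$, then

$$\|z\|_S^2=\begin{cases}|z_0|_S^2+|x_1|_S^2,&T=1\\ |x_0|_S^2+|x_T|_S^2+\tfrac14\big(\|z'\|_S^2+\|z''\|_S^2\big),&T\ge2.\end{cases} \tag{5}$$

This energy is additive in $S$ and dominates $|x_0|_S^2+|x_T|_S^2$. By induction, the two end states have weight at most $4/3$, and all other weights lie in $[T^{-2},1]$. Thus

$$T^{-2}\sum_{k<T}|z_k|_S^2\le\|z\|_S^2\le2\Big(\sum_{k<T}|z_k|_S^2+|x_T|_S^2\Big). \tag{6}$$

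By Assumption 3, every state $\xi$ starts a trajectory $y$ of length $T$ with

$$\|y\|^2\le4\gamma|\xi|^2. \tag{7}$$

Indeed, the constant multiplying $\gamma|\xi|^2$ obeys $c_0=2$ and $c_j=2+c_{j-1}/2$.

*Definition 3:* The length $T=2^j$ is *$(R,G)$-repairable*, with $R$ an integer, if the following holds. For every path $z$ of length $T$ and every set $Z$ containing its defects, there is a trajectory $\hat z$ that has the same initial state, equals $z$ outside $B_R(Z)$, and satisfies

$$\|\hat z\|^2_{B_R(Z)}\le G\|z\|^2_{B_R(Z)}.$$

The next lemma abandons the path near its defects and starts a fresh plan there. This moves the defects to a strip that we are free to choose.

*Lemma 1:* Let Assumption 1 hold, and let $T$ be $(R,G)$-repairable. Let $z$ be a path of length $T$ with defects in $Z$, and let $\xi$ be a state equal to $x_0$ outside $Z$. For an integer $n\ge1$, put $W=n(2R+2)$ and $Z'=B_W(Z)$. Let $y$ be a trajectory of length $T$ from $\xi1_{Z'}$, with final state $y_T$, and put $E=\|z\|_{Z'}^2+\|y\|^2$. Then some trajectory $\hat z$ from $\xi$ equals $z$ outside $Z'$ and satisfies

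$$\|\hat z\|_{Z'}^2\le(1+G/n)E, \tag{8}$$

$$|\hat x_T|_{Z'}^2\le|x_T|_{Z'}^2+|y_T|^2+(G/n)E. \tag{9}$$

*Proof:* Let $d(v)$ be the distance from $v$ to $Z$. The strips

$$A_i=\{v:(i-1)(2R+2)<d(v)\le i(2R+2)\},\qquad 1\le i\le n,$$

are disjoint subsets of $Z'$. Choose $i$ with $\|z\|_{A_i}^2+\|y\|_{A_i}^2\le E/n$, and put $s=(i-1)(2R+2)+R+1$.

Form the path that equals $y$ on $\{d\le s\}$ and $z$ on $\{d>s\}$. Its initial state is $\xi$. By locality, its defects lie in $Y=\{s\le d\le s+1\}$, and $B_R(Y)\subseteq A_i$.

Repair this path according to Definition 3. The result has weighted energy at most $GE/n$ on $B_R(Y)$. At every other node it equals $y$ or $z$, and outside $Z'$ it equals $z$. This proves (8) and (9). ■

*Lemma 2:* Let Assumptions 1–3 hold. For every $j\ge1$, the length $2^j$ is $(R_j,175\gamma^2)$-repairable for some $R_j\le\lambda\gamma^{13j}$.

*Proof:* Length one is $(1,\Lambda)$-repairable, as we see by replacing $x_1$ with $f(z_0)$ and using (4).

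Suppose that $T$ is $(R,G)$-repairable. Put $n=\lceil G\rceil$ and $W=n(2R+2)$. Let $z$ have length $2T$, halves $z'$ and $z''$, and defects in $Z$. Write

$$Z'=B_W(Z),\qquad Z''=B_{2W}(Z),\qquad e=\|z\|_{Z''}^2.$$

By (5), $|x_0|_{Z''}^2\le e$, and each half has weighted energy at most $4e$ on $Z''$.

Apply Lemma 1 to $z'$ and $Z$, with $\xi=x_0$ and with $y$ given by (7). The resulting trajectory satisfies

$$\|\hat z'\|_{Z''}^2\le2(4e+4\gamma e)\le16\gamma e.$$

Its final state $\xi'$ equals $x_T$ outside $Z'$, and $|\xi'|^2_{Z''}\le16\gamma e$. Next apply Lemma 1 to $z''$, $Z'$, and $\xi'$, again using (7). We obtain

$$\|\hat z''\|_{Z''}^2\le2(4e+64\gamma^2e)\le136\gamma^2e.$$

The concatenation $\hat z$ is a trajectory from $x_0$ that equals $z$ outside $Z''$. By (5),

$$\|\hat z\|_{Z''}^2\le e+136\gamma^2e+\tfrac14(16\gamma+136\gamma^2)e\le175\gamma^2e.$$

Hence $2T$ is $\big(4\lceil G\rceil(R+1),\,175\gamma^2\big)$-repairable. This gives $R_1\le16\lambda$ and $R_{j+1}\le1408\gamma^2R_j\le\gamma^{13}R_j$. ■

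*Remark 1:* Running the true dynamics under the inputs of $z$ and iterating (4) gives only $G=\lambda^{O(T)}$. Joining two repairs directly would square $G$ at each doubling of the horizon. In Lemma 2, the old gain is absorbed by the number of strips, so the new gain does not depend on it.

### B. Infinite Horizon

*Theorem 1:* Let Assumptions 1–3 hold. There are $C\ge1$ and an integer $W\ge1$, depending only on $\lambda$ and $\gamma$, such that every infinite path $z$ with defects in $Z$ satisfies

$$U(z_0)+V^*(f(z_0))\le\sum_{k\ge0}\Big(|z_k|^2+C|z_k|^2_{B_{(k+1)W}(Z)}\Big). \tag{10}$$

Both $C$ and $W$ are at most $\lambda^{c\log\gamma}$, where $c$ is an absolute constant.

*Proof:* Let $T=2^j$ be the least power of two with $T\ge4\Lambda^2$. Put

$$G=175\gamma^2,\quad n=\lceil16\Lambda G\rceil,\quad W=n(2R_j+2),\quad C=64\Lambda^2T^2.$$

The stated bounds follow from $T\le8\Lambda^2$ and $R_j\le\lambda T^{13\log\gamma}$.

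Let $z^{(i)}$ be the part of $z$ from time $1+iT$ to time $1+(i+1)T$. Put

$$Z_i=B_{iW}(Z),\qquad e_i=\sum_{k=1+iT}^{1+(i+1)T}|z_k|^2_{Z_{i+1}}.$$

We build a trajectory from $\xi_0=f(z_0)$ block by block. Its state $\xi_i$ at the start of block $i$ will equal $x_{1+iT}$ outside $Z_i$, as is true for $i=0$. Put $a_i=|\xi_i|_{Z_i}^2$. By (4), $a_0\le\lambda|z_0|^2_{B_1(Z)}$.

Apply Lemma 1 to $z^{(i)}$, $Z_i$, and $\xi_i$. For $y$, take the first $T$ steps of an optimal trajectory from $\xi_i1_{Z_{i+1}}$. The squared norm of this state is at most $a_i+e_i$. By (2), (3), and (6),

$$E\le4\Lambda(a_i+e_i),\qquad |y_T|^2\le\tfrac14(a_i+e_i).$$

Let $\xi_{i+1}$ be the final state of the repaired block. Then (9) gives $a_{i+1}\le\frac12a_i+\frac32e_i$, and therefore

$$\sum_i(a_i+e_i)\le2a_0+4\sum_ie_i. \tag{11}$$

By (6) and (8), the cost of the repaired block on $Z_{i+1}$ is at most $8\Lambda T^2(a_i+e_i)$. Outside $Z_{i+1}$, its cost is that of $z^{(i)}$.

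Each time $k$ belongs to at most two blocks, and $k\ge i+1$ in block $i$. Thus $\sum_ie_i\le2\sum_{k\ge1}|z_k|^2_{B_{kW}(Z)}$. Summing the block costs and using (11) proves (10). ■

## IV. Local Critics and Actors

Section IV-A defines the local problems. Section IV-B assembles their approximate solutions and bounds the resulting error.

### A. Cell Problems

For a set of nodes $D$, called a cell, let $\partial D$ consist of its nodes that have a neighbor outside $D$. A sequence $(z_k)$ on $D$ is *feasible* if it starts at $x|_D$ and obeys the dynamics on $D\setminus\partial D$. Define

$$w_D(x)=\min_{\text{feasible}}\ \sum_{k\ge0}\Big(|z_k|_D^2+C|z_k|^2_{D\cap B_{(k+1)W}(\partial D)}\Big). \tag{12}$$

The boundary states are thus free after time zero, but energy near the boundary is expensive. The function $w_D$ depends only on $x|_D$. It is finite, since the restriction of an optimal trajectory is feasible. The minimum is attained by the compactness argument of Section II.

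Fix an integer $\ell\ge1$. Choose a maximal set of *centers* with pairwise distances greater than $\ell$, and order it. By Assumption 1, a ball of radius $4\ell$ contains at most $\sigma^3$ centers, and a ball of radius $8\ell$ contains at most $\sigma^4$.

Each center independently draws a radius uniformly from $\{\ell+1,\ldots,2\ell\}$. Each node joins the first center whose ball contains it. By maximality, this defines a random partition $\mathcal P$.

*Lemma 3:* Let Assumptions 1–3 hold. Then

$$\mathbb E\sum_{D\in\mathcal P}w_D(x)\le\Big(1+\frac{4\sigma^3CW\Lambda}{\ell}\Big)V^*(x). \tag{13}$$

*Proof:* Put $Z=\bigcup_{D\in\mathcal P}\partial D$. For $v\in D$, the distance to $Z$ equals the distance to $\partial D$, since a walk must meet $\partial D$ before leaving $D$.

Suppose that $v\in B_s(Z)$, where $1\le s<\ell$. Then $B_{s+1}(v)$ meets two cells, so the ball of some center meets it without containing it. That center lies within $3\ell$ of $v$, and at most $2s+2$ values of its radius have this effect. Hence

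$$\Pr\{v\in B_s(Z)\}\le4\sigma^3s/\ell.$$

This bound is trivial for $s\ge\ell$. Now insert the restrictions of one optimal trajectory into (12), take expectations, and apply (3). ■

### B. Error Bounds for Local Critics and Actors

As in [5], we allow multiplicative errors. Let $\hat w_D$ and $\hat\nu_D$ be functions of $x|_D$. We require $\hat\nu_D(x)$ to be the first input of some feasible sequence whose cost $J_D(x)$ in (12) satisfies

$$J_D(x)\le\hat w_D(x)\le(1+\eta)w_D(x). \tag{14}$$

Exact solutions of (12) satisfy this condition for every $\eta\ge0$.

*Theorem 2:* Let Assumptions 1–3 hold, and let $0<\epsilon\le1$. Put

$$\eta=\frac{\epsilon}{6\Lambda},\qquad \ell=\Big\lceil\frac{4\sigma^3CW\Lambda}{\eta}\Big\rceil.$$

Any cell solutions satisfying (14) yield a critic $\hat V$ and an actor $\mu$ such that

$$V^*\le\hat V\le\Big(1+\frac{\epsilon}{2\Lambda}\Big)V^*,\qquad V^\mu\le(1+\epsilon)V^*. \tag{15}$$

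Both have radius at most $\sigma^7\lambda^{c_2\log\gamma}/\epsilon$, where $c_2$ is an absolute constant. Moreover, the closed loop satisfies

$$|x_k|^2\le\Lambda\Big(1-\frac1{2\Lambda}\Big)^k|x_0|^2. \tag{16}$$

*Proof:* For any partition $\mathcal P$, let $\hat\nu_{\mathcal P}$ equal $\hat\nu_D$ on each cell $D$. The feasible sequences in (14) combine into a path from $x$ with defects in $\bigcup\partial D$. Theorem 1 gives

$$V^*(x)\le U(x,\hat\nu_{\mathcal P}(x))+V^*\big(f(x,\hat\nu_{\mathcal P}(x))\big)\le\sum_{D\in\mathcal P}\hat w_D(x). \tag{17}$$

First, define the critic by $\hat V(x)=\mathbb E\sum_{D\in\mathcal P}\hat w_D(x)$. It has radius $2\ell$. Its bounds in (15) follow from (13), (14), (17), and $(1+\eta)^2\le1+3\eta$.

Next, we choose a partition $\mathcal P(x)$ by a deterministic local rule. The last sum in (17) has one term per center, with value zero for an empty cell. This term depends on the states within $2\ell$ of that center and on the radii of the centers within $4\ell$.

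Color the centers greedily with at most $\sigma^4$ colors, so that centers of the same color are more than $8\ell$ apart. Process the colors in order. Each center selects the smallest radius that minimizes the conditional expectation of the sum of the terms depending on it, given the radii of the earlier colors.

No term depends on two centers of the same color. The conditional expectation of the whole sum therefore never increases. With $\mu(x)=\hat\nu_{\mathcal P(x)}(x)$, we obtain

$$U(x,\mu(x))+V^*(f(x,\mu(x)))\le\hat V(x). \tag{18}$$

Each selection uses states within $6\ell$ and earlier selections within $8\ell$. By induction, a selection of color $i$ depends only on states within $8\ell i$. The input at a node uses selections within $6\ell$ and states within $4\ell$. Thus $\mu$ has radius at most $(8\sigma^4+6)\ell$, which has the stated size by Theorem 1.

Finally, (2) gives $V^*(x)\le\Lambda U(x,\mu(x))$. Combining this with (18) and the critic bound, we have

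$$V^*(f(x,\mu(x)))\le V^*(x)-(1-\epsilon/2)\,U(x,\mu(x)).$$

Summation gives $V^\mu\le V^*/(1-\epsilon/2)\le(1+\epsilon)V^*$. The same inequality and (2) give (16). ■

*Remark 2:* Let $\mathcal T$ be the Bellman operator, and put $\bar\epsilon=1+\epsilon/(2\Lambda)$. Both $\hat V$ and $\mathcal T\hat V$ lie between $V^*$ and $\bar\epsilon V^*$. Hence $\bar\epsilon^{-1}\mathcal T\hat V\le\hat V\le\bar\epsilon\,\mathcal T\hat V$ with $\bar\epsilon<1+1/\lambda$. The local critic thus meets the error condition of [5, Thm. 2], however large the network is.

## V. Lower Bounds on the Radius

Section V-A proves a counting lemma, and Section V-B constructs two rings to which it applies. Section V-C derives the lower bounds.

### A. A Counting Lemma

Consider sets $S_1,\ldots,S_T\subseteq\mathbb Z$ that satisfy, for $k<T$,

$$v\in S_k\ \text{ and }\ \{v-1,v+1\}\not\subseteq S_k\quad\Longrightarrow\quad v\in S_{k+1}. \tag{19}$$

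One may think of $S_k$ as the nodes corrected at time $k$. The ends of every corrected interval must then be corrected again.

*Lemma 4:* Let (19) hold. Suppose that $p$ belongs to none of the sets and that $b\in S_1$. If every node between $p$ and $b$, including $b$, belongs to at most $h$ of the sets, then $T\le2^h-1$.

*Proof:* We use induction on the integer $h$. The case $h=0$ is vacuous. By reflection, assume that $p<b$.

Let $1=t_1<\cdots<t_n$ be the times at which $b\in S_t$, so that $n\le h$, and put $t_{n+1}=T+1$. Let $l_i\in(p,b]$ be the left end of the maximal interval of $S_{t_i}$ containing $b$. Let $j_i$ be the number of indices $i'$ with $l_{i'}\le l_i$. We claim that

$$t_{i+1}-t_i\le2^{h-j_i}. \tag{20}$$

This is clear if $t_{i+1}=t_i+1$. Otherwise, consider the sets strictly between these two times. None contains $b$, and the first contains $l_i$ by (19). Every node of $[l_i,b]$ belongs to at least $j_i$ of the sets $S_{t_1},\ldots,S_{t_n}$. It therefore belongs to at most $h-j_i$ of the sets under consideration. The induction hypothesis, with $(b,l_i)$ in place of $(p,b)$, gives (20).

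When the $l_i$ are sorted increasingly, the $j$th one has $j_i\ge j$. Summing (20) gives $T\le\sum_{j=1}^n2^{h-j}\le2^h-1$. ■

### B. Two Rings

Fix $\Gamma\ge4$ and an integer $T\ge2$. Put

$$\rho=\sqrt{\frac{T}{T+1}},\qquad M=\lceil\log(T+1)\rceil,\qquad\theta=5\Gamma^{-M}\le\frac5{16}.$$

Note that $\rho^T>0.6$ and $\sum_{k\ge1}\rho^{2k}=T$.

The graph is the ring $\mathbb Z/N\mathbb Z$ with $N\ge4$. The states are $x(v)\in\mathbb C\cong\mathbb R^2$, and the inputs are $u(v)\in\mathbb R$. With $m_v=\max\{|x(v)|,|u(v)|\}$, define

$$f_v=\rho\,m_v\,g(\psi_v)\,e^{\mathrm i\pi\psi_v},\qquad\psi_v=\min\{1,2\delta_v/m_v\}, \tag{21}$$

where $g(\psi)=1+(\Gamma-1)\min\{1,2\psi\}$. We set $f_v=0$ when $m_v=0$. To specify $\delta_v$, let

$$\delta_v^0=\min\Big\{|x(v)-m_v|,\ \max\big\{|x(v)+m_v|,\ \operatorname{Re}x(v-1)+\tfrac{m_v}2,\ \operatorname{Re}x(v+1)+\tfrac{m_v}2\big\}\Big\}.$$

*Ring A* uses $\delta_v=\min\{\delta_v^0,\delta_v^1\}$, where $\omega_\beta=(\beta-\mathrm i)/\sqrt2$ and

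$$\delta_v^1=\min_{\beta,s\in\{\pm1\}}\max\big\{|x(v)-m_v\omega_\beta|,\ |u(v)-sm_v|,\ |u(v+1)-\beta sm_v|\big\}.$$

*Ring B* uses

$$\delta_v=\max\Big\{\delta_v^0,\ m_v-\frac{u(v)}\theta,\ \frac{(1-\theta^2)u(v)-u(v+1)}{\theta^3}\Big\}.$$

For $k\ge1$, we call $v$ *flagged* at time $k$ if $\operatorname{Re}x_k(v)<0$, and we let $S_k$ be the set of flagged nodes. Flagging amplifies a node, and the ends of a flagged interval are flagged again. A centralized controller escapes this by flagging the whole ring at once.

*Lemma 5:* Both rings satisfy Assumptions 1–3 with $\sigma=3$, $\gamma=25\Gamma^2$, and $\lambda=25\Gamma^4T$. Their Lipschitz constants are $O(\Gamma)$ and $O(\Gamma\theta^{-3})$, respectively. Along every trajectory, the periodic extensions of the sets $S_k$ satisfy (19). With $m_v$ evaluated at time $k$,

$$|x_{k+1}(v)|\ge\rho m_v\ge\rho|x_k(v)|,\qquad |x_{k+1}(v)|=\rho\Gamma m_v\ \text{ if }v\in S_{k+1}. \tag{22}$$

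*Proof:* The function $m_v\psi_v=\min\{m_v,2\delta_v\}$ is Lipschitz, with constant $O(1)$ on ring A and $O(\theta^{-3})$ on ring B. The map $(m,t)\mapsto m\,g(t/m)e^{\mathrm i\pi t/m}$ is $O(\Gamma)$-Lipschitz on $0\le t\le m$. This gives the Lipschitz bounds.

A node with $m_v>0$ becomes flagged exactly when $\psi_v>1/2$, which gives (22). If $v\in S_k$ has an unflagged neighbor, then $\delta_v^0\ge m_v/2$. Also, $\delta_v^1\ge m_v/\sqrt2$, because $\operatorname{Im}x_k(v)\ge0$ for $k\ge1$. Hence $\psi_v=1$ on either ring, and (19) follows.

It remains to control an arbitrary state $x\ne0$. Let $d$ be the ring distance, put $\kappa(j)=\max\{2^{-j},\theta(1-\theta^2)^j\}$, and define

$$\alpha(v)=\max_w\kappa(d(v,w))|x(w)|,\qquad\alpha'(v)=\theta\max_w(1-\theta^2)^{d(v,w)}|x(w)|.$$

Since $\sum_{j\in\mathbb Z}\kappa(|j|)^2\le5/3+2/(2-\theta^2)<3$, we have $|\alpha|^2\le3|x|^2$. Moreover,

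$$\alpha(v\pm1)\ge\alpha(v)/2,\qquad\theta\alpha\le\alpha'\le\alpha,\qquad\alpha'(v+1)\ge(1-\theta^2)\alpha'(v). \tag{23}$$

Apply $u_0=2\alpha$. Then $|x(v)|\le m_v/2$, so every $\psi_v$ equals one and $x_1=-2\rho\Gamma\alpha$. For $k\ge1$, apply $u_k=0$ on ring A and $u_k=2\rho^k\Gamma\alpha'$ on ring B. By (23), every $\delta_v$ then vanishes, and $x_k=2\rho^k\Gamma\alpha$ for $k\ge2$.

The utilities are at most $13|x|^2$ at time zero and $24\Gamma^2\rho^{2k}|x|^2$ afterward. This proves Assumption 3 and $V^*(x)\le25\Gamma^2T|x|^2$. Assumption 2 follows from $|f|^2\le\Gamma^2U$. ■

### C. Necessary Radius for Accuracy and Stability

*Theorem 3:* Consider ring A with $N=4r+4$, and put

$$\chi=\min\Big\{4,\ 1+\frac{\Gamma^{2M}}{8N}\Big\}.$$

Every actor of radius $r$ has $V^\mu(x)\ge\chi V^*(x)$ at some $x\ne0$. Furthermore, let $\hat V$ be a sum of terms that each ignore at least one node, as is every critic of radius $r$. If $V^*\le\hat V\le\chi'V^*$, then $\chi'\ge\chi$.

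*Proof:* Consider the initial states $x(v)=\omega_{\beta_v}$ with $\beta_v=\pm1$. Call such a state even if $\prod_v\beta_v=1$, and odd otherwise. With $\operatorname{sgn}0=1$, call the first input consistent if

$$\operatorname{sgn}u_0(v+1)=\beta_v\operatorname{sgn}u_0(v)\quad\text{for all }v. \tag{24}$$

An odd state has no consistent input. An even state has one with entries $\pm1$. Following it by zero inputs keeps every $\psi_v$ at zero, so even states satisfy $V^*\le N(T+2)$.

First, we show that every node costs at least $T+2$ under any input sequence. By (22), its cost is at least $1+u_0(v)^2+Tg(\psi_v)^2$, with $\psi_v$ taken at time zero. This suffices if $|u_0(v)|\ge1$. Otherwise, write $|u_0(v)|=1-t$. Then $m_v=1$ and $\delta_v\ge\min\{1/\sqrt2,t\}$, so $g(\psi_v)\ge1+t$. The claim follows from $(1-t)^2+T(1+t)^2\ge1+T$.

Second, (22) shows that a node flagged $h$ times during steps $1,\ldots,T$ costs at least

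$$(T+1)|x_T(v)|^2\ge(T+1)\Gamma^{2h}/3\ge(T+2)\Gamma^{2h}/4. \tag{25}$$

Suppose now that (24) fails at $v$. Then $\delta_v^1\ge m_v$. For $\beta=\beta_v$, this follows from the signs of the inputs. For $\beta=-\beta_v$, it follows from the orthogonality of $\omega_1$ and $\omega_{-1}$. Since also $\delta_v^0\ge m_v/\sqrt2$, we have $v\in S_1$.

If every node is flagged at some time up to $T$, then (25) gives a total cost of at least $4N(T+2)$. Otherwise, Lemma 4 gives a node flagged at least $M$ times, and the total cost is at least $(T+2)(N-1+\Gamma^{2M}/4)$. In both cases, an inconsistent first input leads to a cost of at least $\chi N(T+2)$.

For the actor, take an even state and reverse $\beta_{r+1}$ and $\beta_{3r+3}$. The new state is even. Nodes $0$ and $2r+2$ see neither change, but (24) now requires the opposite relation between their signs. The actor is therefore inconsistent at one of these two states.

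For the critic, a term that ignores one node has the same average over even and odd states. Hence so does $\hat V$. Its average over odd states is at least $\chi N(T+2)$, and its average over even states is at most $\chi'N(T+2)$. ■

*Remark 3:* On large rings, reversing one $\beta_v$ in an even state raises $V^*$ by at least $(T+2)\Gamma^{2M}/8$. Reversing a second one, arbitrarily far away, removes this increase. Thus the uniform decay of sensitivity assumed in [11] can fail for systems covered by Theorem 2.

*Theorem 4:* Consider ring B, and let $r\le\Gamma^{2M}/(200T)$. Let $x_0$ equal one at node $0$ and zero elsewhere. Suppose that $u_k(v)=0$ whenever $d(v,0)>r(k+1)$. Then

$$|x_{jT}|\ge(3/2)^j\qquad\text{whenever }rjT<N/2-1. \tag{26}$$

In particular, (26) holds under every actor of radius $r$ with $\mu(0)=0$.

*Proof:* Number the nodes by the integers in $(-N/2,N/2]$. Since $f_v=0$ when $m_v=0$, the state $x_k$ vanishes for $|v|>rk$. The same observation shows inductively that an actor of radius $r$ with $\mu(0)=0$ satisfies the hypothesis.

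Put $q=1-2\theta^2$ and $\Phi_t=\max_vq^{-v}|x_t(v)|$. We show that $\Phi_{t+T}\ge2\Phi_t$ for $t=0,T,\ldots,(j-1)T$.

Let $p$ attain $\Phi_t$. If $p$ is flagged during steps $t+1,\ldots,t+T$, then (22) gives $\Phi_{t+T}\ge\rho^T\Gamma\Phi_t\ge2\Phi_t$. Suppose that it is not.

Consider a node with $m_v>0$ at time $t$ that is unflagged at time $t+1$. It has $\delta_v\le m_v/4$, and therefore

$$u_t(v)\ge\tfrac34\theta m_v,\qquad u_t(v+1)\ge(1-\theta^2)u_t(v)-\tfrac14\theta^3m_v\ge q\,u_t(v).$$

Starting from $p$, the input thus stays positive as we move to the right through nodes outside $S_{t+1}$. Since $u_t$ vanishes beyond $r(t+1)\le rjT$, there is a first node $b\in S_{t+1}$ with $p<b\le rjT$. At time $t$,

$$m_v\ge u_t(v)\ge\tfrac34\theta q^{v-p}|x_t(p)|,\qquad p<v\le b.$$

By Lemma 4, one of these nodes is flagged at least $M$ times during steps $t+1,\ldots,t+T$. Hence

$$\Phi_{t+T}\ge\tfrac34\theta\rho^T\Gamma^M\Phi_t\ge2\Phi_t.$$

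It follows that $\Phi_{jT}\ge2^j$, and the support bound gives $|x_{jT}|\ge(2q^{rT})^j$. Finally, $q^{rT}\ge1-2\theta^2rT\ge3/4$. ■

*Remark 4:* Theorem 4 restricts only the support of the inputs. It therefore also covers controllers with memory or randomization, provided that they stay at rest until reached by a signal traveling at most $r$ edges per step.

We can now determine the radii of Definition 2.

*Theorem 5:* There are absolute constants $c_1,c_2,\gamma_0>0$ such that, for $\sigma\ge3$, $\gamma_0\le\gamma\le1+\lambda$, and $0<\epsilon\le1$, each of the three quantities $r_s$, $\epsilon\,r_a(\epsilon)$, and $\epsilon\,r_c(\epsilon)$ lies between

$$\lambda^{c_1\log\gamma}\qquad\text{and}\qquad\sigma^7\lambda^{c_2\log\gamma}. \tag{27}$$

In particular, under Assumptions 1 and 2 alone and for fixed $\sigma\ge3$, all three are $\lambda^{\Theta(\log\lambda)}$.

*Proof:* The upper bounds follow from Theorem 2.

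For the lower bounds, put $\gamma'=\min\{\gamma,\lambda^{1/4}\}$, $\Gamma^2=\gamma'/25$, and $T=\lceil\sqrt\lambda\rceil$. If $\gamma_0$ is large, then $\Gamma\ge4$ and $\gamma'\ge\gamma^{1/5}$. Since $25\Gamma^2\le\gamma$ and $25\Gamma^4T\le\lambda$, both rings satisfy the assumptions.

Theorem 3 shows that $r_a(\epsilon)+1$ and $r_c(\epsilon)+1$ are at least $\Gamma^{2M}/(32\epsilon)$.

An actor with $V^\mu\le KV^*$ has $\mu(0)=0$ and $|x_k|^2\le K\Lambda|x_0|^2$. Letting $N$ grow in Theorem 4 therefore gives $r_s>\Gamma^{2M}/(200T)$.

For sufficiently large $\gamma_0$,

$$\Gamma^{2M}/T\ge T^{\log(\gamma'/50)}\ge200\,\lambda^{(\log\gamma)/20}.$$

Thus all three lower bounds hold with $c_1=1/20$. ■

## VI. Implementation

Algorithm 1 summarizes the construction of Theorem 2. At most $N\ell^{\sigma^3}$ different cells occur, and each lies in a ball of radius $2\ell$. The offline work thus consists of a number of problems linear in $N$, each with a number of subsystems independent of $N$. The accuracy required in (14) is also independent of $N$.

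In a cell problem, the next boundary states act as additional inputs. The weights in (12) are constant once $(k+1)W\ge4\ell$. Each cell problem is therefore a stationary undiscounted problem preceded by finitely many Bellman steps. Its solution may be stored in neural networks or in any other structure that meets (14). We do not bound the size or training cost of these structures within a cell.

**Algorithm 1** Local ADP for Nonlinear Networks

*Step 1.* Compute $C$, $W$, and $\ell$ from $\lambda$, $\gamma$, $\sigma$, and $\epsilon$. Choose, order, and color the centers.

*Step 2.* For every possible cell $D$, solve (12) offline to the accuracy (14).

*Step 3.* At the current state, let the centers select their radii color by color, as in the proof of Theorem 2.

*Step 4.* Apply $\hat\nu_D$ on each selected cell, measure the next state, and return to Step 3.

The recursion of Section III is never executed. It only certifies the penalty in (12).

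## VII. Conclusion

In this paper, we determined how local a critic or an actor can be under the Lincoln–Rantzer condition, for continuous nearest-neighbor systems with quadratic utilities on graphs of bounded doubling constant. For sufficiently large overshoot bound $\gamma$, the worst-case radius is $\lambda^{\Theta(\log\gamma)}$ for stabilization that is uniform in the network size. It is $\lambda^{\Theta(\log\gamma)}/\epsilon$ for relative error $\epsilon\le1$. The worst-case radius is thus polynomial in $\lambda$ exactly when the overshoot stays bounded.

The constants in the exponents were not optimized and are too large to serve as design values. The lower-bound systems are Lipschitz but not smooth. It remains open whether stabilization alone needs a superpolynomial radius when the Lipschitz constant is polynomial in $\lambda$.

## References

[1] R. E. Bellman, *Dynamic Programming*. Princeton, NJ, USA: Princeton Univ. Press, 1957.

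[2] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, no. 8, pp. 1249–1260, 2006.

[3] A. Rantzer, "Relaxed dynamic programming in switching systems," *IEE Proc. Control Theory Appl.*, vol. 153, no. 5, pp. 567–574, 2006.

[4] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, no. 9, pp. 2100–2111, 2008.

[5] D. Liu, H. Li, and D. Wang, "Error bounds of adaptive dynamic programming algorithms for solving undiscounted optimal control problems," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 6, pp. 1323–1334, 2015.

[6] A. Heydari, "Stability analysis of optimal adaptive control using value iteration with approximation errors," arXiv:1710.08530, 2017.

[7] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "Value iteration with stopping criterion: Finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229, 2026.

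[8] B. Bamieh, F. Paganini, and M. A. Dahleh, "Distributed control of spatially invariant systems," *IEEE Trans. Autom. Control*, vol. 47, no. 7, pp. 1091–1107, 2002.

[9] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[10] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[11] M. Sperl, L. Saluzzi, D. Kalise, and L. Grüne, "Separable approximations of optimal value functions and their representation by neural networks," arXiv:2502.08559, 2025.

[12] L. Grüne and M. Sperl, "Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems," arXiv:2602.05020, 2026.

[13] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman, "Global convergence of localized policy iteration in networked multi-agent reinforcement learning," arXiv:2211.17116, 2022.

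[14] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, no. 1, pp. 153–180, 1994.

[15] K. Jung and D. Shah, "Local algorithms for approximate inference in minor-excluded graphs," in *Advances in Neural Information Processing Systems*, 2007.

[16] G. Dal Maso, *An Introduction to Γ-Convergence*. Boston, MA, USA: Birkhäuser, 1993.

[17] P. Gács, "Reliable computation with cellular automata," *J. Comput. Syst. Sci.*, vol. 32, no. 1, pp. 15–78, 1986.

[18] A. Gupta, R. Krauthgamer, and J. R. Lee, "Bounded geometries, fractals, and low-distortion embeddings," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2003.

[19] M. Ghaffari, D. G. Harris, and F. Kuhn, "On derandomizing local distributed algorithms," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2018.

[20] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, no. 1, pp. 193–201, 1992.

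[21] T. Hutchcroft, O. Rospuskova, and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.
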